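# Reverse Decoupling of Combinatorial Random Elements by Rows and Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi=(\phi_{ij})_{1\le i,j\le n}$ be a fixed matrix of real functions on a set $\mathcal T$ with at most $N$ points, and let $S=\sum_i\phi_{i\Pi(i)}$ with a uniformly distributed permutation $\Pi$. Dümbgen's decoupling inequality bounds the expected supremum norm of $S-\mathbb E S$ by that of a centered sum in which one entry is drawn independently from each row. One may use columns instead, or write $\Phi=\Phi'+\Phi''$ and decouple $\Phi'$ by rows and $\Phi''$ by columns. We show that for $n\ge3$ and $N\ge2$ the worst-case loss of the best such splitting is, up to universal constants,
$$\frac{\log n}{\log_+(n/\log N)+\sqrt{\log n\,\log\log n}}.$$
Thus decoupling can be reversed with a constant depending only on $\varepsilon>0$ if $N\le\exp(n^{1-\varepsilon})$, and this range is best possible. Without restrictions on $N$ the worst-case loss is of order $\sqrt{\log n/\log\log n}$.

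**Keywords:** Bernoulli process, decoupling, linear rank statistic, random permutation, selector process

## 1 Introduction and statement of results

Decoupling replaces a sum of dependent terms with a sum of independent ones. For sampling without replacement this goes back to Hoeffding (1963), and for general combinatorial processes to Dümbgen (1998). Recent upper bounds for permutation statistics include those of Polaczyk (2023) and Zou, Xu, Ding and Han (2026). Two-sided estimates are known for symmetric norms of a randomly permuted diagonal; see Kwapień and Schütt (1985) and Junge (2006). Here we ask whether decoupling can recover the true size of an arbitrary combinatorial process.

Let $[n]:=\{1,\dots,n\}$. Let $\Phi=(\phi_{ij})_{i,j\in[n]}$ be a fixed matrix with entries in $\mathbb R^{\mathcal T}$, where $\mathcal T$ is finite, and let $\|x\|:=\max_t|x(t)|$. Let $\Pi$ be a uniformly distributed permutation of $[n]$, let $\widetilde\Pi$ and $\widehat\Pi$ be uniformly distributed on $[n]^n$, and let $\xi$ be a Rademacher sequence, all independent. Put
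$$S:=\sum_i\phi_{i\Pi(i)},\qquad S^o:=\sum_i\xi_i\phi_{i\Pi(i)},\qquad \widetilde S:=\sum_i\phi_{i\widetilde\Pi(i)}.$$
Theorems 1 and 2 of Dümbgen (1998) imply that
$$\mathbb E\|S-\mathbb ES\|\le 8\,\mathbb E\|S^o\|\quad\text{and}\quad \mathbb E\|S-\mathbb ES\|\le 26\,\mathbb E\|\widetilde S-\mathbb ES\|.\tag{1}$$
The law of $S$ is unchanged if $\Phi$ is transposed, but the law of $\widetilde S$ is not. This asymmetry can be costly.

**Example 1** (Crowded columns). Let $n$ be even, $\mathcal T=[n]$ and $\phi_{ij}(t):=(-1)^i(1\{j=t\}-1/n)$. All row and column sums vanish, and $\|S\|=1$. Under $\widetilde\Pi$ the even rows send an order of $\log n/\log\log n$ points to some column, to which the odd rows send half a point on average. So $\mathbb E\|\widetilde S\|$ is at least of order $\log n/\log\log n$. Drawing one entry from each column would give the right order. But if we adjoin the transposed matrix on a second copy of $\mathcal T$, both methods fail, although there are only $2n$ indices.

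This suggests using both methods at once. For a splitting $\Phi=\Phi'+\Phi''$ define
$$S^*:=\sum_i\phi'_{i\widetilde\Pi(i)}+\sum_j\phi''_{\widehat\Pi(j)j},$$
a sum of $2n$ independent processes with $\mathbb ES^*=\mathbb ES$. Let
$$\delta(\Phi):=\inf_{\Phi=\Phi'+\Phi''}\mathbb E\|S^*-\mathbb ES\|.$$
Applying (1) to $\Phi'$ and to the transpose of $\Phi''$, and then Jensen's inequality, gives
$$\mathbb E\|S-\mathbb ES\|\le52\,\delta(\Phi).\tag{2}$$
Can (2) be reversed? For noncommutative Khintchine inequalities an analogous splitting into rows and columns gives a two-sided estimate (Lust-Piquard and Pisier 1991). For permutations the answer depends on the size of $\mathcal T$.

Throughout, $n\ge3$ and $N\ge2$, and $L$ denotes a universal constant which may change from line to line. With $\log_+:=\max(\log,0)$ let
$$\sigma:=\log_+\frac n{\log N},\qquad\omega:=\sqrt{\log n\,\log\log n},\qquad\Lambda=\Lambda(n,N):=\frac{\log n}{\sigma+\omega}.$$
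Note that $\Lambda\ge1/3$.

**Theorem 1.** *For every fixed $n\times n$ matrix $\Phi$ with $\#\mathcal T\le N$,*
$$\delta(\Phi)\le L\,\Lambda(n,N)\,\mathbb E\|S-\mathbb ES\|.$$

Together with (2) this yields the following two-sided inequality.

**Corollary 1.** *If $\Phi$ is fixed and $\#\mathcal T\le\exp(n^{1-\varepsilon})$ with $0<\varepsilon<1$, then*
$$\frac1{52}\,\mathbb E\|S-\mathbb ES\|\le\delta(\Phi)\le\frac L\varepsilon\,\mathbb E\|S-\mathbb ES\|.$$

**Example 2** (Families of rank statistics). Corollary 1 covers the maximum of polynomially many linear rank statistics with arbitrary scores, in particular the permutation bridges of Dümbgen (1998). In all such cases the expected maximum has the same order as that of a suitable sum $S^*-\mathbb ES$ of independent processes.

Theorem 1 is sharp for all values of both parameters.

**Theorem 2.** *For all $n\ge3$ and $N\ge2$ there is a fixed $n\times n$ matrix $\Phi$ with $\#\mathcal T\le N$ such that*
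$$\delta(\Phi)\ge L^{-1}\Lambda(n,N)\,\mathbb E\|S-\mathbb ES\|>0.$$

Consequently, along a sequence $N=N_n$, inequality (2) can be reversed with a bounded constant if and only if $\limsup_n\log\log N_n/\log n<1$. If $N$ is unrestricted, the optimal constant has order $\sqrt{\log n/\log\log n}$, the square root of the loss exhibited in Example 1.

The splitting in Theorem 1 comes from a minimax argument and is not explicit. We make no claim about random entries or higher moments.

The proof of Theorem 1 has two parts. Lemma 3 reduces the problem to nonnegative matrices. It adapts to permutations the decomposition theorem for empirical processes (Bednorz and Martynek 2022; Talagrand 2021, Theorem 6.8.3), and it rests on the Bernoulli theorem of Bednorz and Latała (2014). The main new step is Lemma 4, which treats nonnegative matrices. Its use of a small sample to determine a sparse set is borrowed from the container method (Balogh, Morris and Samotij 2015; Saxton and Thomason 2015). Theorem 2 combines a linear code with a theorem of Park and Pham (2024).

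## 2 Proofs

Elements $e=(i,j)$ of $[n]^2$ are called cells. Sets of cells are identified with 0-1 matrices, and $\langle x,y\rangle:=\sum_ex(e)y(e)$. Let
$$P:=\{(i,\Pi(i)):i\in[n]\},\quad R:=\{(i,\widetilde\Pi(i)):i\in[n]\},\quad C:=\{(\widehat\Pi(j),j):j\in[n]\}.$$
The matrices $P^o,R^o,C^o$ arise by attaching independent random signs to the nonzero entries. The random set $Z$ contains each cell independently with probability $1/n$.

We identify $\Phi$ with the family $a=(a_t)_{t\in\mathcal T}$ of real matrices $a_t(i,j):=\phi_{ij}(t)$. For a random matrix $W$ write
$$\|a\|_W:=\mathbb E\max_t|\langle a_t,W\rangle|,\qquad\text{and let}\qquad\delta^o(a):=\inf_{a=b+c}\big(\|b\|_{R^o}+\|c\|_{C^o}\big).$$
Let $\bar a$ be the doubly centered version of $a$, obtained by subtracting row and column means and adding the overall mean.

**Lemma 1.** **(a)** $\delta(\Phi)\le2\delta^o(\bar a)$ *and* $\|\bar a\|_{P^o}\le3\,\mathbb E\|S-\mathbb ES\|$.

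**(b)** $\delta^o(a)\le8\,\delta(\Phi)+3n^{-1}\max_t\sum_e|a_t(e)|$.

**Proof.** (a) The difference $a-\bar a$ is the sum of a matrix with constant rows and one with constant columns. If these are assigned to $\Phi'$ and $\Phi''$, respectively, they do not affect $S^*-\mathbb ES$. So the first claim is the usual symmetrization inequality for independent summands.

For the second claim we may assume $a=\bar a$. Let $I\subset[n]$ with $0<k:=\#I<n$. Put $S_I:=\sum_{i\in I}\phi_{i\Pi(i)}$ and $U:=\sum_{i\in I,\,j\in\Pi(I)}\phi_{ij}$. By double centering, $U=\sum_{i\notin I,\,j\notin\Pi(I)}\phi_{ij}$. Hence
$$\mathbb E(S\mid\Pi|_I)=S_I+\frac U{n-k},\qquad\mathbb E(S\mid\Pi(I))=\frac{nU}{k(n-k)}.$$
Combining this with the same identities for $I^c$ gives
$$S_I-S_{I^c}=\mathbb E(S\mid\Pi|_I)-\mathbb E(S\mid\Pi|_{I^c})-\frac{2k-n}n\,\mathbb E(S\mid\Pi(I)).$$
Thus $\mathbb E\|S_I-S_{I^c}\|\le3\,\mathbb E\|S\|$, which is trivial for $k\in\{0,n\}$. Now average over $I=\{i:\xi_i=1\}$.

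(b) Let $a=b+c$ be a splitting with $\mathbb E\|S^*-\mathbb ES\|=d$. Let $b^0$ be $b$ minus its row means, so that $\|b^0\|_R\le d$. The column means $m_t(j)$ of $b^0_t$ satisfy
$$\sum_im_t(\widetilde\Pi(i))=\mathbb E\Big(\sum_ib_t^0\big(i,\widetilde\Pi(\Pi(i))\big)\Bigm|\widetilde\Pi\Big).$$
Since $\widetilde\Pi\circ\Pi$ is distributed as $\widetilde\Pi$, we get $\|\bar b\|_R\le2d$. The summands are centered, so $\|\bar b\|_{R^o}\le4d$. Likewise $\|\bar c\|_{C^o}\le4d$. Finally, split $a-\bar a$ as in (a) and bound both sums by their sums of absolute values. This produces the last term. □

Next we show that crowded lines are harmless if only one cell per line is counted.

**Lemma 2.** **(a)** *For $a\ge0$ let $f(W):=\max_t\sum_j\max_i a_t(i,j)W(i,j)$. Then $\mathbb Ef(R)\le4\|a\|_P$.*

**(b)** *Let $b$ be a finite family of nonnegative matrices, each with at most one nonzero entry per row. Then $\|b\|_Z\le\|b\|_R$.*

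*The transposed statements hold with $C$ in place of $R$.*

**Proof.** If $U$ lies in one column which $W$ does not meet, then
$$f(W\cup U)\le f(W)+\sum_{e\in U}\big(f(W\cup\{e\})-f(W)\big).\tag{3}$$
The function $W\mapsto\max_t\langle b_t,W\rangle$ satisfies (3) with rows in place of columns. Hence replacing one row of $Z$ with a single uniform cell does not decrease its expectation. Doing so for each row proves (b).

For (a), append $n$ rows of zeros. Given integers $N_j\ge0$ with sum at most $2n$, assign to the columns disjoint, uniformly random sets of rows of sizes $N_1,\dots,N_n$. Let $G(N_1,\dots,N_n)$ be the resulting expectation of $f$. By (3), as a function of any one argument,
$$G(l)\le G(0)+l\,(G(1)-G(0))\quad\text{and}\quad G(0)\le G(1).$$
Now let the $N_j$ be the counts in $n$ independent trials, each of which selects column $j$ with probability $1/(2n)$ and nothing with probability $1/2$. Then $\mathbb E(N_j\mid N_{j+1},\dots,N_n)\le n/(n+j)\le1$. Replacing $N_1,N_2,\dots$ successively with $1$ gives
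$$\mathbb EG(N_1,\dots,N_n)\le G(1,\dots,1)\le\|a\|_P.$$
The last step holds because the matching on the original rows can be completed to a uniform permutation. The left side is the expectation of $f$ at $R$ restricted to an independent random set of rows, which contains each row with probability $1/4$. So it is at least $\mathbb Ef(R)/4$. □

**Lemma 3.** *Every family $a$ can be written as $a=g+h$ with $\|g\|_{R^o}+\|\,|h|\,\|_P\le L\|a\|_{P^o}$, where $|h|$ is taken entrywise.*

The first step below is a form of Talagrand's lower bound for Bernoulli processes; see Liu and Zadik (2026) for a rate-distortion formulation. The third step uses PAC-Bayesian chaining as in Audibert and Bousquet (2007), and the last step is due to Giné and Zinn (1984).

**Proof.** Let $V:=\|a\|_{P^o}$, which we may assume positive. Add to $\mathcal T$ an index $0$ with $a_0=0$. The letters $r,r'$ denote integer powers of two. For a vector or matrix $x$, let $d_r(x)$ be the sum of $\min(1,x_i^2/r^2)$ over its entries $x_i$.

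*First step:* Let $x_t\in\mathbb R^n$ and $\beta:=\mathbb E\max_t\langle x_t,\xi\rangle$. We claim that every probability measure $\nu$ on $\mathcal T$ satisfies
$$\sum_rr\sum_t\nu(t)\Big(-\log\sum_s\nu(s)\exp(-d_r(x_s-x_t))\Big)\le L\beta.\tag{4}$$
Theorem 1.1 of Bednorz and Latała (2014), combined with the majorizing measure theorem, provides the following. One can write $x_t=y_t+z_t$, and there are nested partitions $\mathcal A_k$ of $\mathcal T$ with $\mathcal A_0=\{\mathcal T\}$ and $\#\mathcal A_k\le2^{2^k}$, such that for all $t$,
$$\|z_t\|_1+\sum_{k\ge0}2^{k/2}\Delta_k(t)\le L\beta.$$
Here $A_k(t)\in\mathcal A_k$ contains $t$, and $\Delta_k(t)$ is the Euclidean diameter of $\{y_s:s\in A_k(t)\}$.

For fixed $r$ let $k(t)$ be the least $k$ with $\Delta_k(t)\le2^{k/2}r$. The sets $A(t):=A_{k(t)}(t)$ form a partition of $\mathcal T$. By Jensen's inequality the bracket in (4) is at most
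$$-\log\nu(A(t))+3\Delta_{k(t)}(t)^2/r^2+3d_r(z_t)+3\sum_s\nu(s\mid A(t))\,d_r(z_s).$$
If $r\ge\Delta_0$, the partition is trivial. Otherwise $k(t)\ge1$ for all $t$, and comparison with the weights $2^{-2^k-k}$ shows that its entropy is at most $2\sum_t\nu(t)2^{k(t)}$. So the sum over $t$ in (4) is at most the $\nu$-mean of
$$3\,(\Delta_0/r)^2\,1\{r\ge\Delta_0\}+5\cdot2^{k(t)}1\{r<\Delta_0\}+6d_r(z_t).$$
Now $k(t)=k\ge1$ forces $r<2^{-(k-1)/2}\Delta_{k-1}(t)$, and $\sum_rr\,d_r(z)\le4\|z\|_1$. Multiplying by $r$ and summing gives (4).

*Second step:* The permanent inequality of Carlen, Lieb and Loss (2006) states that for every matrix $u\ge0$,
$$\mathbb E\prod_iu(i,\Pi(i))\le\prod_i\Big(\frac1n\sum_ju(i,j)^2\Big)^{1/2}.\tag{5}$$
It implies $\mathbb E\exp(-\langle w,P\rangle)\le\exp(-0.4\sum_ew(e)/n)$ if $0\le w\le1$. Define
$$I_r(\nu,t):=-\log\sum_s\nu(s)\exp(-d_r(a_s-a_t)/n).$$
Apply (4) to $x_t=(a_t(i,\Pi(i)))_i$ and take expectations. By the convexity of $-\log$ and the concavity of $x^{0.4}$, the expected bracket is at least $0.4\,I_r(\nu,t)$. Thus $\sum_t\nu(t)\sum_rrI_r(\nu,t)\le LV$ for every $\nu$. The function $\nu\mapsto\sum_rrI_r(\nu,t)$ is convex and continuous. By the minimax theorem there is a single $\nu$ with
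$$\sum_rrI_r(\nu,t)\le LV\quad\text{for all }t.$$

*Third step:* Choose $r_0\ge\max_{t,e}|a_t(e)|$ so large that $r_0d_{r_0}(a_t)/n\le V$ for all $t$. Under $\mathbb P_t$ let the indices $s_r$, $r<r_0$, be independent with
$$\mathbb P_t\{s_r=s\}\propto\nu(s)\exp(-d_r(a_s-a_t)/n).$$
Put $x_r:=a_{s_r}$ and $x_{r_0}:=0$. Let $\kappa_r(t)$ be the relative entropy of the law of $s_r$ with respect to $\nu$, and let $\epsilon_r(t):=\mathbb E_td_r(x_r-a_t)/n$. Then $\kappa_r(t)+\epsilon_r(t)=I_r(\nu,t)$ for $r<r_0$, so
$$\sum_{r<r_0}r\kappa_r(t)+\sum_{r\le r_0}r\epsilon_r(t)\le LV.\tag{6}$$
For $r<r_0$ define $u_r(e):=x_r(e)-x_{2r}(e)$ if $|x_{r'}(e)-x_{2r'}(e)|\le3r'$ for all $r\le r'<r_0$, and $u_r(e):=0$ otherwise. Let $g_t:=\mathbb E_t\sum_ru_r$ and $h_t:=a_t-g_t$.

If $|x_r(e)-a_t(e)|\le r$ for all $r$, then $\sum_ru_r(e)=a_t(e)$. Otherwise let $r$ be the largest exception. Then $\sum_{r'>r}u_{r'}(e)=x_{2r}(e)$, whence $|a_t(e)-\sum_{r'}u_{r'}(e)|\le2r+6r$. By (6),
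$$n^{-1}\sum_e|h_t(e)|\le8\sum_rr\epsilon_r(t)\le LV.\tag{7}$$

Let $W$ be $R^o$ or $P^o$. Put $v_r:=u_r/(3r)$ and $q_r:=n^{-1}\sum_ev_r(e)^2$. Then $|v_r|\le1$ and $\mathbb E_tq_r\le\epsilon_r(t)+\epsilon_{2r}(t)$. Since $\cosh^2x\le1+2x^2$ on $[-1,1]$, independence or (5) shows that the $W$-expectation of $\exp(\langle v_r,W\rangle-q_r)$ is at most one. For each value of $W$, the variational formula for relative entropy gives
$$\mathbb E_t\big(\langle v_r,W\rangle-q_r\big)\le\sum_{r\le r'<r_0}\kappa_{r'}(t)+\Xi_r(W),\qquad\Xi_r(W):=\log\mathbb E_\nu\exp(\langle v_r,W\rangle-q_r).$$
Under $\mathbb E_\nu$ the indices $s_{r'}$ are independent with law $\nu$. The variable $\Xi_r(W)$ does not depend on $t$, is bounded in modulus by $2n$, and has nonpositive mean. Multiplying by $3r$, summing and using (6) yields $\mathbb E\max_t\langle g_t,W\rangle\le LV$.

Now replace $g_t$ with $g_t-g_0$ and $h_t$ with $h_t-h_0$. We still have $a=g+h$ and $n^{-1}\sum_e|h_t(e)|\le LV$. By the symmetry of $W$ we also have $\|g\|_W\le LV$.

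*Final step:* We use (7), the first inequality in (1), and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12), by which $\|\,|h|\,\|_{P^o}\le2\|h\|_{P^o}$. They give
$$\|\,|h|\,\|_P\le LV+16\|h\|_{P^o}\le LV+16(V+\|g\|_{P^o})\le LV.\qquad\Box$$

**Lemma 4.** *If $a\ge0$ and $\#\mathcal T\le N$, then $a=b+c$ with $b,c\ge0$ and $\|b\|_R+\|c\|_C\le L\Lambda\|a\|_P$.*

**Proof.** Let $V:=\|a\|_P$. We begin with an observation of Kwapień and Schütt (1985). By Bonferroni's inequality, $P$ meets any set of $l\le n$ cells with probability at least $l/(2n)$. Hence the $n$ largest values of $\max_ta_t(e)$ have sum at most $2nV$. Assigning these cells to $b$ costs at most $2V$, and afterwards
$$a_t(e)\le2V\quad\text{for all }t,e.$$
We assume this from now on. Since then $\|a\|_R\le2nV$, we may also assume that $n$ is large. Put
$$s:=\max(\sigma,\omega)/2,\qquad D:=\lceil8\log n/s\rceil\le L\Lambda,\qquad B:=1000D.$$
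Let $K$ be the largest integer with $2^KB\le n\exp(-s)$. As $s\le0.6\log n$, we have $1\le K\le\log_2n$.

For a set $F$ of cells, call a column *crowded* if it contains more than $D$ cells of $R\cap F$. Let $H(F)$ be the number of cells of $R\cap F$ in crowded columns. If $F$ has at most $\lambda n$ cells in each column, then for $\theta>0$,
$$\mathbb E\exp(\theta H(F))\le\exp\Big(n\sum_{l>D}\frac{(\lambda\exp\theta)^l}{l!}\Big).\tag{8}$$
To see this, sum $\exp(\theta\#U)\,\mathbb P\{U\subset R\}\le(\exp(\theta)/n)^{\#U}$ over all $U\subset F$ which have, in each column, either no cell or more than $D$ cells.

*First step: Duality.* For $b\ge0$, the norm $\|b\|_R$ is the maximum of $\sum_{t,e}b_t(e)\mathbb P\{\tau=t,e\in R\}$ over all random indices $\tau$ coupled with $R$. By the minimax theorem there are random indices $\tau,\tau'$ such that
$$\min_{0\le b\le a}\big(\|b\|_R+\|a-b\|_C\big)=\sum_{t,e}a_t(e)\min\big(\mathbb P\{\tau=t,e\in R\},\,\mathbb P\{\tau'=t,e\in C\}\big).$$
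Let $M$ be a random index whose law $\nu$ is the average of the laws of $\tau$ and $\tau'$. We ignore indices with $\nu(t)=0$. Write the minimum on the right as $2\nu(t)y_t(e)$. It suffices to prove that
$$A:=\mathbb E\langle a_M,y_M\rangle\le LDV.$$
All row and column sums of $y_t$ are at most one. Moreover, suppose that matrices $p_t\ge0$ satisfy $\langle p_t,R\rangle\le\psi(t)+G$ for all $t$, with a fixed function $\psi\ge0$ and a random variable $G\ge0$. Then
$$\mathbb E\langle p_M,y_M\rangle\le\tfrac12\,\mathbb E\langle p_\tau,R\rangle\le\mathbb E\psi(M)+\mathbb EG.\tag{9}$$
The same conclusion holds with $C$ in place of $R$.

For each $t$, order the cells with $y_t(e)>0$ by decreasing $a_t(e)$. Let $z_t(e)$ be the total $y_t$-mass of $e$ and its predecessors. We put $e$ into

- class $0$ if $z_t(e)\le B$,
- class $k\in[K]$ if $2^{k-1}B<z_t(e)\le2^kB$,
- class $K+1$ otherwise.

Let $w_k(t)$ be the maximum of $a_t$ on class $k$, or zero if that class is empty. For $k\ge1$, the mass between the levels $2^{k-2}B$ and $2^{k-1}B$ carries values of $a_t$ which are at least $w_k(t)$. Hence
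$$\sum_{k=1}^{K+1}2^kB\,w_k(t)\le4\langle a_t,y_t\rangle.\tag{10}$$
Class $0$ contributes at most $2BV$ to $A$.

*Second step: The last class.* Let $p_t$ be the restriction of $a_t$ to class $K+1$, and let $w(t):=w_{K+1}(t)$. We claim that
$$\langle p_t,R\rangle\le w(t)\,n\exp(-2s)+G\quad\text{with }\mathbb EG\le LDV.\tag{11}$$

If $\sigma\ge\omega$, then $\log N=n\exp(-2s)$. The matrices $u_t:=p_t/w(t)$, with $0/0:=0$, have entries in $[0,1]$. So $\mathbb E\exp\langle u_t,R\rangle\le\exp(2\mathbb E\langle u_t,R\rangle)$. By a union bound,
$$\zeta:=\max_t\big(\langle u_t,R\rangle-2\mathbb E\langle u_t,R\rangle-\log N\big)_+$$
has mean at most one. Since $\mathbb E\langle p_t,R\rangle\le V$, (11) holds with $G=2V+2V\zeta$.

If $\sigma<\omega$, then $D\ge16\sqrt{\log n/\log\log n}$, and so
$$\sum_{l>D}\exp(l)/l!\le(8/D)^D\le\exp(-\omega)=\exp(-2s).$$
By (8) with $\lambda=\theta=1$, the variable $\zeta:=(H([n]^2)-n\exp(-2s))_+$ has mean at most one. The columns which are not crowded contribute at most $Df(R)$, with $f$ as in Lemma 2. Thus (11) holds with $G=Df(R)+2V\zeta$.

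Since $n\exp(-s)\le2^{K+1}B$, it follows from (9), (10) and (11) that class $K+1$ contributes at most $4\exp(-s)A+LDV$.

*Third step: A sampling experiment.* For $k\in[K]$ let $\eta_{k,e}:=y_M(e)/B$ if $e$ is in class $k$ for the index $M$, and $\eta_{k,e}:=0$ otherwise. We run through all pairs $(k,e)$ in a fixed order with $k$ nondecreasing, and generate bits $X_{k,e}$. Let
$$q_{k,e}:=\mathbb E(\eta_{k,e}\mid\text{earlier bits}).$$
If $q_{k,e}>1/(nK)$, the pair is *blocked* and $X_{k,e}:=0$. Otherwise it is *open*, and $X_{k,e}=1$ with probability $\eta_{k,e}$ given $M$ and the earlier bits. In that event we say that $e$ is sampled.

Given only the earlier bits, each bit equals one with probability at most $1/(nK)$. So the set of sampled cells is stochastically dominated by $Z$. Keep a sampled cell if no earlier sampled cell lies in its row or column. The kept cells form a matching $W$. Apply Lemma 2(b) to the restrictions of all $a_t$ to all matchings, and then Lemma 2(a). This gives $\mathbb E\langle a_M,W\rangle\le4V$.

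Given $M$, the probability that a cell in the row or column of $e$ is sampled before $(k,e)$ is at most $2/B$. Therefore
$$4V\ge\mathbb E\sum_{k,e}a_M(e)\,\eta_{k,e}\big(1\{(k,e)\text{ open}\}-2/B\big).$$
Thus the open pairs contribute at most $4BV+2A/B$ to $A$.

*Fourth step: The blocked pairs.* Let $X^k$ be the set of pairs $(k',e)$ with $k'\le k$ and $X_{k',e}=1$. Then $\mathbb E(\#X^k\mid M)\le2^k$. Let $F_k$ be the set of cells $e$ such that $(k',e)$ is blocked for some $k'\le k$. These sets increase with $k$, and $F_k$ is a function of $X^k$.

Let $Q:=\sum_{k,e}q_{k,e}$, so that $\#F_K\le nKQ$. Since $\sum_{k,e}\eta_{k,e}\le2^K$, Garsia's argument gives $\mathbb EQ^l\le l!\,2^{Kl}$. Indeed, bound $Q^l$ by $l!$ times the sum over ordered $l$-tuples of pairs, replace the last factor $q$ by $\eta$ under the expectation, sum it out, and repeat. Consequently $\mathbb E\exp(2^{-K-1}Q)\le2$. Outside an event of probability $1/n$ we obtain
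$$\#F_K\le nK2^{K+1}\log(2n)\le\lambda^2n^2,\qquad\lambda:=\exp(-s/4),$$
because $s\ge\omega/2$ and $n$ is large. As $\langle a_M,y_M\rangle\le2nV$, the exceptional event contributes at most $2V$ to $A$.

If $\#F_k\le\lambda^2n^2$, let $F_k'$ be the part of $F_k$ in those columns which contain at most $\lambda n$ of its cells, and let $F_k'':=F_k\setminus F_k'$. Otherwise let both sets be empty. The set $F_k''$ meets at most $\lambda n$ columns, so it has at most $\lambda n$ cells in each row.

Take $\theta:=s/8$, so that $D\theta\ge\log n$. For each possible value $x$ of $X^k$, (8) gives $\mathbb E\exp(\theta H(F_k'(x)))\le3$. There are at most $n^3$ pairs, so $\sum_xn^{-4\#x}\le3$. Hence
$$\zeta:=\max_{k,x}\big(\theta H(F_k'(x))-4(\#x+1)\log n\big)_+$$
satisfies $\mathbb E\exp\zeta\le1+9Kn^{-4}$, and so $\mathbb E\zeta\le1$. For all $k$ and $x$,
$$H(F_k'(x))\le4D(\#x+1)+D\zeta/\log n.\tag{12}$$

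Fix $t$, a value of $R$ and a realization of the bits. Consider the cells of $R$ which, for some $k\in[K]$, lie in class $k$ and in $F_k'$. Call such a cell light if its column is not crowded with respect to $F_k'$. A column contains at most $D$ light cells, since all of them lie in $R\cap F_k'$ for the largest class $k$ occurring among them. So the light cells have total $a_t$-value at most $Df(R)$. The others have total value at most $\sum_kw_k(t)H(F_k')$.

Define $p_t(e):=a_t(e)\mathbb P(e\in F_k'\mid M=t)$ for $e$ in class $k\in[K]$, and $p_t(e):=0$ for all other cells. Averaging over the bits given $M=t$, and using (12) and (10), yields
$$\langle p_t,R\rangle\le Df(R)+8D\sum_{k=1}^K2^kw_k(t)+3DV\zeta\le0.032\,\langle a_t,y_t\rangle+Df(R)+3DV\zeta.$$
By (9), the sets $F_k'$ account for at most $0.032A+7DV$. The transposed argument with $C$ gives the same bound for the sets $F_k''$. Here the count of light cells uses that $F_k''$ increases with $k$ as long as $\#F_k\le\lambda^2n^2$.

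Adding all contributions, we find
$$A\le\big(4\exp(-s)+2/B+0.064\big)A+LDV\le A/2+LDV.\qquad\Box$$

**Proof of Theorem 1.** Write $\bar a=g+h$ by Lemma 3 and $|h|=b+c$ by Lemma 4. Then $\bar a=(g+\operatorname{sign}(h)b)+\operatorname{sign}(h)c$, with entrywise products. Hence
$$\delta^o(\bar a)\le\|g\|_{R^o}+\|b\|_R+\|c\|_C\le L\Lambda\|\bar a\|_{P^o}.$$
Now apply Lemma 1(a). □

**Proof of Theorem 2.** By (2) we may assume that $\Lambda$, and hence $n$, exceeds any prescribed constant. We construct sets of cells which $R$ can meet often by means of crowded columns, and $C$ by means of crowded rows. A code will prevent $P$ from doing the same.

*First step: The construction.* Choose a prime $D\in[\Lambda/4000,\Lambda/2000]$ and put
$$q:=\lceil\exp(\sigma+\omega)\rceil,\qquad\Delta:=\lceil200\log q\rceil,\qquad m:=(D-1)\Delta,$$
$$\ell:=\lfloor n/(qD2^m)\rfloor,\qquad k:=2^m\ell,\qquad K:=Dk.$$
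Since $m\le0.21\log n$, $q\le n^{0.001}$ and $D\le\omega/(2000\log\log n)$, we have
$$k\ge\sqrt n,\qquad n/2\le qK\le n,\qquad q\ge8(8D)^D.\tag{13}$$

Only $qK$ rows and $qK$ columns are used. These rows are divided into $K$ *groups* of size $q$, indexed by $(\alpha,x)\in\mathbb F_D\times[k]$. These columns are divided into *boxes* of size $q\ell$, indexed by $(\beta,y)\in\mathbb F_D\times\{0,1\}^m$. A cell in group $(\alpha,x)$ and box $(\beta,y)$ has *position* $(\alpha,x,\beta)$ and *label* $y$.

Choose slopes $c_1,\dots,c_m\in\mathbb F_D\setminus\{0\}$, each value occurring $\Delta$ times. Let $\pi_{r,\alpha,\beta}$, $r\in[m]$, be permutations of $[k]$, to be specified later. Introduce $mK$ binary variables indexed by $[m]\times\mathbb F_D\times[k]$. An assignment of values to them defines a *codeword*. It gives each position $(\alpha,x,\beta)$ the label $y(\alpha,x,\beta)$ whose $r$-th bit is the variable
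$$\big(r,\ \beta-c_r\alpha,\ \pi_{r,\alpha,\beta}(x)\big).$$
Distinct positions with the same $\alpha$, or with the same $\beta$, share no variable. Under a uniform assignment, the labels of any set of positions with a common $\alpha$ or a common $\beta$ are therefore independent and uniform.

A *configuration* $\vartheta$ consists of one row $i_{\alpha,x}$ from each group, a set $J_{\beta,y}$ of $8\ell$ columns from each box, and an assignment. Let
$$A_\vartheta:=\big\{(i_{\alpha,x},j):\ (\alpha,x,\beta)\text{ a position},\ j\in J_{\beta,y(\alpha,x,\beta)}\big\},$$
so that $\#A_\vartheta=8KD\ell$. Let $\mathcal T$ consist of all pairs $(\vartheta,\epsilon)$, where $\epsilon$ attaches a sign to each position. Write $\epsilon(e)$ for the sign of the position of $e$, and define
$$a_{\vartheta,\epsilon}(e):=\epsilon(e)\,1\{e\in A_\vartheta\}.$$
Then
$$\log\#\mathcal T\le K(9\log q+m+D)\le(n/q)\log n\le n\exp(-\sigma)\le\log N.$$

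*Second step: The permutation.* We show that for a suitable choice of the $\pi_{r,\alpha,\beta}$,
$$\mathbb E\max_\vartheta\#(A_\vartheta\cap P)\le19k.\tag{14}$$
Choose them independently and uniformly, and let $w:=18k$. Any $w$ cells of $A_\vartheta\cap P$ lie in distinct groups. At most $k$ of them share a value of $\alpha$, and at most $8k$ share a value of $\beta$. Call a set $Q$ of $w$ positions with these three properties admissible.

Let $\chi(Q)$ be $mw$ minus the number of variables used by $Q$. Exactly a fraction $2^{-\chi(Q)}$ of the labelings of $Q$ agree with some codeword. Also, $w$ given cells lie in $P$ with probability at most $(n-w)!/n!\le(3/n)^w$. We sum over the $w$ rows, their values of $\beta$, and the columns. This gives
$$\mathbb P\Big\{\max_\vartheta\#(A_\vartheta\cap P)\ge w\Big\}\le(9n/w)^w\max_{Q\text{ admissible}}\mathbb E\,2^{-\chi(Q)}.\tag{15}$$

The variable $\chi(Q)$ is a sum of independent terms $\chi_{r,\lambda}$, one for each $r$ and each line $\lambda\subset\mathbb F_D^2$ of slope $c_r$. Let $\Gamma_\lambda$ count the ordered pairs of positions in $Q$ whose points $(\alpha,\beta)$ are distinct and lie on $\lambda$. Averaging over bipartitions shows that $\lambda$ can be divided into two parts carrying $u$ and $v$ positions of $Q$, with $uv\ge\Gamma_\lambda/4$. Condition on the permutations belonging to the first part.

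If the first $u$ positions use at most $u/2$ of the $k$ variables of $(r,\lambda)$, then
$$2^{-\chi_{r,\lambda}}\le2^{-u/2}\le\exp(-uv/(4w)).$$
Otherwise note that each point of the second part independently samples variables without replacement. Each hit on a variable used by the first part adds one to $\chi_{r,\lambda}$. By Hoeffding's (1963) convex comparison with sampling with replacement, the conditional mean of $2^{-\chi_{r,\lambda}}$ is at most
$$(1-u/(4k))^v\le\exp(-uv/(4w)).$$
Thus $\mathbb E2^{-\chi_{r,\lambda}}\le\exp(-\Gamma_\lambda/(16w))$ in both cases.

At least $w(w-9k)=w^2/2$ ordered pairs in $Q$ differ in both $\alpha$ and $\beta$, and each of them is counted for $\Delta$ values of $r$. Hence
$$\mathbb E2^{-\chi(Q)}\le\exp(-\Delta w/32)\le q^{-6w}.$$
Since $9n/w\le qD\le q^2$, the probability in (15) is at most $\exp(-w)$. So the left side of (14), averaged over the permutations, is at most $w+n\exp(-w)\le19k$. We fix permutations satisfying (14). Then
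$$\mathbb E\|S-\mathbb ES\|\le38k.\tag{16}$$

*Third step: Removing the signs.* Let $a=b+c$ be any splitting. For $e\in A_\vartheta$, average $\epsilon(e)b_{\vartheta,\epsilon}(e)$ over $\epsilon$ and truncate the result to $[0,1]$. Call this $b^*_\vartheta(e)$, and put $b_\vartheta^*:=0$ outside $A_\vartheta$. Define $c^*_\vartheta$ in the same way. Then $b_\vartheta^*+c_\vartheta^*=1$ on $A_\vartheta$.

Let $\mathcal B$ be the family of restrictions of the $b_\vartheta^*$ to sets with at most one cell per row and per position. Define $\mathcal C$ from the $c^*_\vartheta$ with columns in place of rows. Then
$$\|\mathcal B\|_Z\le\|\mathcal B\|_R\le\|b\|_{R^o},\qquad\|\mathcal C\|_Z\le\|\mathcal C\|_C\le\|c\|_{C^o}.\tag{17}$$
The first inequality in each chain is Lemma 2(b). For the second, condition on $R$ and take a maximizing member of $\mathcal B$, with configuration $\vartheta$. Let $U$ be the set of cells of $R$ where it is positive. Put $\epsilon(e):=R^o(e)$ for $e\in U$, and choose the remaining signs independently. Then $\epsilon$ is uniform and independent of the signs of $R^o$ outside $U$. So the conditional mean of $\langle b_{\vartheta,\epsilon},R^o\rangle$ is at least $\langle b_\vartheta^*,U\rangle$. The argument for $C$ is identical.

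*Fourth and final step: Two random subsets.* Let $\vartheta$ be a uniformly distributed configuration. Choose a uniform $\beta$, and for each of the $K$ positions with this $\beta$ pick independently a uniform cell of $A_\vartheta$ in that position. Call the resulting set $U_1^0$. Define $U_2^0$ in the same way from a uniform $\alpha$. Given $\vartheta$, each cell of $A_\vartheta$ lies in $U_1^0$ with probability $1/(8D\ell)$, and likewise for $U_2^0$. Therefore
$$\mathbb E\langle b_\vartheta^*,U_1^0\rangle+\mathbb E\langle c_\vartheta^*,U_2^0\rangle=K.$$

Obtain $U_1$ from $U_1^0$ by deleting all columns with more than $D$ cells. Obtain $U_2$ from $U_2^0$ by deleting all columns with more than one cell. Given the sets $J_{\beta,y}$ and the chosen value of $\beta$ or $\alpha$, the columns of the picked cells are independent. Each is uniform on the $8k$ selected columns with its value of $\beta$. By Markov's inequality each cell is deleted with probability at most $1/8$. Hence
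$$\mathbb E\langle b_\vartheta^*,U_1\rangle+\mathbb E\langle c_\vartheta^*,U_2\rangle\ge3K/4.\tag{18}$$

Let $F$ be a fixed set of $l\ge1$ cells. If $F\subset U_1$ is possible, then $F$ meets $l$ groups and at least $l/D$ columns. If $F\subset U_2$ is possible, then $F$ meets $l$ positions, $l$ columns and at least $l/D$ groups. Thus
$$\mathbb P\{F\subset U_1\}\le q^{-l}(8/q)^{l/D}(8k)^{-l},\qquad\mathbb P\{F\subset U_2\}\le q^{-l/D}(8/q)^l(8k)^{-l}.$$
By (13), both bounds are at most $(4n)^{-l}$.

We now use Theorem 1.2 of Park and Pham (2024). It provides a universal constant $L_0$ with the following property. For every nonzero finite family $\mathcal B$ of nonnegative matrices there is a collection $\mathcal G$ of sets of cells such that $\sum_{F\in\mathcal G}n^{-\#F}\le1/2$, and every set $U$ with $\max_{x\in\mathcal B}\langle x,U\rangle\ge L_0\|\mathcal B\|_Z$ contains a member of $\mathcal G$.

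The members of $\mathcal G$ are nonempty, so $U_1$ contains one of them with probability at most $1/8$. The restriction of $b_\vartheta^*$ to $U_1$ belongs to $\mathcal B$, and $\langle b_\vartheta^*,U_1\rangle\le K$. Consequently
$$\mathbb E\langle b_\vartheta^*,U_1\rangle\le L_0\|\mathcal B\|_Z+K/8,$$
which is trivial if $\mathcal B$ is zero. The same holds for $c_\vartheta^*$, $U_2$ and $\mathcal C$. With (17) and (18) this gives $\delta^o(a)\ge K/(2L_0)$.

Finally, $n^{-1}\#A_\vartheta\le8K/q$ and $q$ is large. So Lemma 1(b) yields $\delta(\Phi)\ge K/L=Dk/L$. In particular $S$ is not constant, by Theorem 1. Comparison with (16) completes the proof, because $D\ge\Lambda/4000$. □
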